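# Topological Characterizations of Metric Subregularity of Smooth Constraint Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We relax a system $g(x)\in C$, with $g$ strictly differentiable and $C$ closed and convex, by accepting violations up to a tolerance $\tau(x)$. In arbitrary Banach spaces, the system is metrically subregular at a point exactly when the relaxed set deformation retracts onto the feasible set for all tolerances supported near that point and having a small Lipschitz constant. The critical Lipschitz constant is the reciprocal of the modulus of subregularity. Our main result is that, in finitely many variables, affine tolerances on a small ball already determine subregularity and its exact modulus. For data definable in an o-minimal structure it suffices to know the parity of the Euler characteristic of these relaxed sets. For compact sets given by finitely many $C^1$ equations and inequalities we obtain a counterpart, for subregularity, of the stability theorem of Guddat, Jongen and Rückmann.

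**Key words.** Metric subregularity, error bound, topological stability, Euler characteristic, constraint qualification

**AMS subject classifications.** 90C31, 49J53, 58E05

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $C\subset Y$ be closed and convex, and consider the constraint system

$$0\in G(x):=g(x)-C. \tag{1.1}$$

We write $\Omega:=G^{-1}(0)$ for the feasible set and $r(x):=\mathrm d(g(x),C)$ for the residual. The multifunction $G$ is *metrically subregular* at $(\bar x,0)$, where $\bar x\in\Omega$, if for some $\kappa>0$

$$\mathrm d(x,\Omega)\le\kappa\, r(x)\quad\text{for all $x$ near $\bar x$.} \tag{1.2}$$

The infimum $\bar\kappa$ of these constants is the *modulus* of subregularity, and $\bar\kappa=\infty$ if there is none. The property goes back to Ioffe [14] and is a standard hypothesis for multiplier rules and exact penalties.

The stronger property of metric regularity has two classical descriptions in terms of stability. In finite dimensions, the reciprocal of its modulus is the size of the smallest perturbation that destroys it [6]. Further, by the theorem of Guddat, Jongen and Rückmann [13], a compact feasible set of a nonlinear program keeps its homeomorphism type under all $C^1$-small perturbations if and only if the Mangasarian–Fromovitz condition holds everywhere on it.

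Neither description carries over to subregularity, which arbitrarily small perturbations can destroy [7]. The radii studied in [5] are governed by constants other than $\bar\kappa$. Gfrerer [12] responded to this instability with second order conditions. His necessary condition asks certain quadratic forms to be nonpositive on the critical cone, and his sufficient condition asks them to be uniformly negative there. The systems in between remain undecided. Exact characterizations exist in terms of slopes and subdifferentials [1], [18], but these are again quantitative estimates.

In this paper we show that subregularity is equivalent to a topological stability property. For a function $\tau$, called a *tolerance*, consider the relaxed feasible set

$$\Omega_\tau:=\{x \mid r(x)\le\max\{\tau(x),0\}\}=\Omega\cup\{x\mid r(x)\le\tau(x)\}. \tag{1.3}$$

For $g$ continuous, and strictly differentiable at $\bar x$, we prove the following.

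- In any Banach space, $1/\bar\kappa$ is the threshold for the Lipschitz constant below which tolerances supported near $\bar x$ leave $\Omega$ a deformation retract of $\Omega_\tau$ (Theorem 3.2).
- If $X=\mathbb R^n$, the same threshold is obtained from *affine* tolerances on a small ball, by comparing cohomology. For definable data it is obtained by comparing Euler characteristics modulo 2 (Theorem 3.6). The implication from topology to the error bound needs neither smoothness nor convexity (Theorem 3.4).
- A compact set in $\mathbb R^n$ given by finitely many $C^1$ constraints satisfies (1.2) at all its points if and only if all its $C^1$-small positive relaxations are homeomorphic (Theorem 4.2). Stability of the homotopy type under $C^2$-small nonnegative tolerances characterizes a different property, the Polyak–Łojasiewicz inequality for $r$ (Theorem 4.3).

These conditions have no gap, but unlike those of [12] they are not expressed by derivatives at $\bar x$.

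Deforming a sublevel set under a slope bound is a standard method [4], and retractions of the kind we construct appear in [2]. The main point of this paper is the converse for affine tolerances. It cannot be obtained by looking at minimizers or connected components, since the failure of (1.2) may be visible only in cohomology of high degree (Example 4.6). The idea of recovering local information from intersections with half-spaces comes from integral geometry and sheaf theory, in particular from Fu's uniqueness theorem for normal cycles [11], Schapira's inversion formula [20] and the microlocal theory of [15]. We use an elementary local form of this idea. As a by-product, it shows that the gradient range of every nonzero compactly supported $C^1$ function on $\mathbb R^n$ is the closure of its interior (Corollary 3.5).

## 2. Preliminaries

Whenever (1.1) is considered, we make the following assumption.

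**Assumption 1.** *The mapping $g:X\to Y$ is continuous, and it is strictly differentiable at $\bar x\in\Omega$.*

We denote by $B_\delta$ the closed ball with center $\bar x$ and radius $\delta$. The space $\mathbb R^n$, $n\ge1$, carries the Euclidean norm. By a deformation retract we always mean a strong deformation retract.

**Lemma 2.1.** *For every $\epsilon>0$ there is $\rho>0$ such that every convex combination $x=\sum\lambda_ix_i$ of points $x_i\in B_\rho$ satisfies*

$$r(x)\le\sum\lambda_i\big(r(x_i)+\epsilon\|x_i-x\|\big). \tag{2.1}$$

*Proof.* We have $g(x)-\sum\lambda_ig(x_i)=\sum\lambda_i\big(g(x)-g(x_i)-Dg(\bar x)(x-x_i)\big)$. Now use strict differentiability and the fact that $\mathrm d(\cdot,C)$ is convex and 1-Lipschitz. □

**Lemma 2.2.** *Let $D\subset X$ be closed, let $f:D\to[0,\infty]$ be lower semicontinuous with $Z:=f^{-1}(0)\neq\emptyset$, and let $\sigma>0$. If $f(x_1)<\sigma\,\mathrm d(x_1,Z)$, then there is $x_0\in D\setminus Z$ with $f(x_0)+\sigma\|x_0-x_1\|\le f(x_1)$ and*

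$$f(x)>f(x_0)-\sigma\|x-x_0\|\quad\forall x\in D\setminus\{x_0\}. \tag{2.2}$$

*Proof.* Ekeland's principle [10] gives a point satisfying both inequalities. The first implies $\|x_0-x_1\|<\mathrm d(x_1,Z)$, so $x_0\notin Z$. □

For compact sets $Z\subset K\subset\mathbb R^n$ we denote by $H^*(K,Z)$ the Čech cohomology with coefficients in a fixed field. We use the following facts [9, Chs. I, IX, X].

**(H1)** $H^*(K,Z)=0$ if and only if the inclusion $Z\subset K$ induces an isomorphism in cohomology. This holds if $Z$ is a deformation retract of $K$. It fails if $K$ has an isolated point outside $Z$.

**(H2)** For compact $K,K'\supset Z$ there is an exact Mayer–Vietoris sequence
$$\cdots\to H^{j-1}(K\cap K',Z)\to H^j(K\cup K',Z)\to H^j(K,Z)\oplus H^j(K',Z)\to H^j(K\cap K',Z)\to\cdots$$

**(H3)** For compact sets $K_1\supset K_2\supset\dots\supset Z$ we have $H^*(\bigcap_i K_i,Z)=\varinjlim H^*(K_i,Z)$.

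"Definable" refers to a fixed o-minimal structure on the real field [8]. Semialgebraic sets and restrictions of real analytic functions to compact balls are definable in one such structure. A definable set with empty interior is nowhere dense. Every definable set has an Euler characteristic $\chi\in\mathbb Z$ with the following properties [8, Chs. 4, 8].

**(E1)** $\chi$ is additive on disjoint unions. It equals $(-1)^d$ on a nonempty relatively open convex set of dimension $d$. On compact sets it is the usual Euler characteristic, and hence a homotopy invariant.

**(E2)** Let $W\subset\mathbb R^p\times\mathbb R^q$ be definable, with fibers $W_z$, $z\in\mathbb R^p$. Then the sets $E_j:=\{z\mid\chi(W_z)=j\}$ are definable, only finitely many are nonempty, and $\chi(W)=\sum_j j\,\chi(E_j)$.

## 3. Topological conditions for smooth constraint systems

### 3.1. Lipschitz tolerances in Banach spaces

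We first show that the error bound (1.2) is realized by a continuous mapping, with no loss in the modulus.

**Proposition 3.1.** *Let $\bar\kappa<\kappa<\infty$. Then there are a neighborhood $U$ of $\bar x$ and a continuous mapping $R:U\to\Omega$ with*

$$\|R(x)-x\|\le\kappa\,r(x)\quad\forall x\in U. \tag{3.1}$$

*If $X=\mathbb R^n$, then for every sufficiently small $\delta>0$ there is such a mapping from $B_\delta$ into $\Omega\cap B_\delta$.*

*Proof.* Choose $\bar\kappa<\kappa_1<\kappa_0<\kappa$ and put $\theta:=1-\kappa_0/\kappa$. Let $L$ be a Lipschitz constant of $r$ near $\bar x$, and choose $\epsilon>0$ with $4\epsilon\kappa_0(1+L\kappa_0)\le\theta$. Let $\rho$ be so small that on $B_\rho$ the function $r$ is $L$-Lipschitz, (2.1) holds and $\mathrm d(\cdot,\Omega)\le\kappa_1r$. For the first assertion put

$$U:=\{x\mid\|x-\bar x\|+\kappa r(x)<\rho\},\qquad D:=B_\rho .$$

For the second put $U:=D:=B_\delta$ with $\delta\le\rho/2$.

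We claim that for every $x\in U\setminus\Omega$ there is $z\in D$ with

$$\|z-x\|<\kappa_0r(x),\qquad r(z)<\tfrac12\theta\,r(x). \tag{3.2}$$

In the first case we can take $z\in\Omega$. In the second case let $y$ be a point of $\Omega$ nearest to $x$, so that $y\in B_\rho$. If $y\in D$, take $z=y$. Otherwise put $y_t:=y+t(\bar x-y)$ for $t\in[0,1]$. By (2.1) we have $r(y_t)\le2\epsilon t\|y-\bar x\|$, and therefore

$$\|x-y\|\le\|x-y_t\|+2\epsilon\kappa_0t\|y-\bar x\|.$$

Differentiating at $t=0$ gives $\langle y-x,y-\bar x\rangle\le2\epsilon\kappa_0\|x-y\|\,\|y-\bar x\|$. Adding the inequality $\langle x-\bar x,y-\bar x\rangle\le\delta\|y-\bar x\|$ we get

$$\|y-\bar x\|\le\delta+2\epsilon\kappa_0\|x-y\|.$$

The projection $z$ of $y$ onto $D$ thus satisfies $\|z-x\|\le\|y-x\|<\kappa_0r(x)$ and $r(z)\le L\|z-y\|\le2\epsilon L\kappa_0^2r(x)$. This proves the claim.

For fixed $z$, condition (3.2) defines a relatively open subset of $U\setminus\Omega$. Let $(\lambda_z)$ be a locally finite partition of unity subordinate to this cover. Put $T(x):=\sum_z\lambda_z(x)z$ on $U\setminus\Omega$ and $T(x):=x$ on $U\cap\Omega$. By (3.2) and (2.1),

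$$\|T(x)-x\|\le\kappa_0r(x),\qquad r(T(x))\le(\tfrac12\theta+2\epsilon\kappa_0)\,r(x)\le\theta\,r(x).$$

The first estimate shows that $T$ is also continuous at the points of $\Omega$. We have $T(U)\subset U$, in the first case because $\kappa_0+\kappa\theta=\kappa$, and in the second by convexity of $D$. Since $r$ is bounded on $U$ and $\|T^{k+1}(x)-T^k(x)\|\le\kappa_0\theta^kr(x)$, the iterates converge uniformly to a continuous mapping $R:U\to\Omega\cap D$. It satisfies (3.1), because $\kappa_0/(1-\theta)=\kappa$. □

Suppose now that $\sigma>0$ and $\sigma\bar\kappa<1$. Choose $\kappa>\bar\kappa$ and $\epsilon>0$ with $(\sigma+2\epsilon)\kappa\le1$, take $R$ from Proposition 3.1, and put

$$\Phi(x,t):=x+t(R(x)-x),\qquad t\in[0,1].$$

For $x$ near $\bar x$, (2.1) and (3.1) give $r(\Phi(x,t))\le(1-t+2\epsilon\kappa t)\,r(x)$. Hence

$$r(\Phi(x,t))+\sigma\|\Phi(x,t)-x\|\le r(x). \tag{3.3}$$

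The neighborhood needed here does not depend on which mapping $R$ satisfying (3.1) is used.

**Theorem 3.2.** *Let Assumption 1 hold and let $\sigma>0$. Denote by $\mathcal L(\sigma,\delta)$ the set of $\sigma$-Lipschitz functions $\tau:X\to[0,\infty)$ that vanish outside $B_\delta$.*

1. *If $\sigma\bar\kappa<1$, then there is $\delta>0$ such that $\Omega$ is a deformation retract of $\Omega_\tau$ for every $\tau\in\mathcal L(\sigma,\delta)$.*
2. *If $\sigma\bar\kappa>1$, in particular if $G$ is not metrically subregular at $(\bar x,0)$, then for every $\delta>0$ there are $\tau\in\mathcal L(\sigma,\delta)$ and $x_0\notin\Omega$ with $\Omega_\tau=\Omega\cup\{x_0\}$.*

*Proof.* 1. Choose $\delta$ such that (3.3) holds on $B_\delta$. For $x\in\Omega_\tau\cap B_\delta$ we get

$$r(\Phi(x,t))\le\tau(x)-\sigma\|\Phi(x,t)-x\|\le\tau(\Phi(x,t)),$$

so $\Phi(x,t)\in\Omega_\tau$. The set $\Omega_\tau$ is the union of the closed sets $\Omega$ and $\Omega_\tau\cap B_\delta$, and $\Phi$ fixes feasible points. Extending $\Phi$ by the identity on $\Omega$ gives the deformation.

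2. There is $x_1\in B_{\delta/2}$ with $r(x_1)<\sigma\,\mathrm d(x_1,\Omega)$. Take $x_0$ from Lemma 2.2 with $D=X$ and $f=r$, and put $\tau(x):=\max\{r(x_0)-\sigma\|x-x_0\|,0\}$. By (2.2), $\Omega_\tau=\Omega\cup\{x_0\}$. If $\tau(x)>0$, then $\|x-x_1\|<r(x_1)/\sigma<\|x_1-\bar x\|$, so $x\in B_\delta$. □

### 3.2. A general topological condition for error bounds

The tolerance in part 2 of Theorem 3.2 comes from a cone, which is an infimum of affine functions. The next proposition shows that if such an infimum changes the topology, then so does some member of any convex family containing those functions.

In this subsection $D\subset\mathbb R^n$ is compact, $Z\subset D$ is nonempty and closed, and $f:D\to\mathbb R\cup\{\infty\}$ is lower semicontinuous. For continuous $\tau$ the set

$$Z_\tau:=Z\cup\{x\in D\mid f(x)\le\tau(x)\}$$

is compact. We call a compact set $K\supset Z$ *neutral* if $H^*(K,Z)=0$. The space of affine functions is identified with $\mathbb R^{n+1}$.

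**Proposition 3.3.** *Let $\mathcal T$ be a convex set of continuous functions such that $Z_\tau$ is neutral for every $\tau\in\mathcal T$. Then $\bigcap_{\tau\in\mathcal S}Z_\tau$ is neutral for every nonempty $\mathcal S\subset\mathcal T$. In particular, this intersection has no isolated point outside $Z$.*

*If $\mathcal T$ is an open convex set of affine functions, it suffices to assume neutrality for $\tau$ in a dense subset of $\mathcal T$.*

*Proof.* We show by induction on $k$ that every intersection of $k$ of the sets $Z_\tau$ is neutral. The case $k=1$ is the hypothesis. Assume the assertion for $k$. Let $Q$ be an intersection of $k-1$ of the sets, with $Q=D$ if $k=1$, and let $\tau_0,\tau_1\in\mathcal T$. By convexity of $\mathcal T$ and the induction hypothesis, the sets

$$K_t:=Q\cap Z_{(1-t)\tau_0+t\tau_1},\qquad t\in[0,1],$$

are neutral. We must show that $K_0\cap K_1$ is neutral.

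The tolerance depends affinely on $t$, so

$$K_a\cap K_b\subset K_c\subset K_a\cup K_b\qquad(a\le c\le b).$$

With $K_{[a,b]}:=K_a\cup K_b$ this gives

$$K_{[a,c]}\cup K_{[c,b]}=K_{[a,b]},\qquad K_{[a,c]}\cap K_{[c,b]}=K_c .$$

As $K_c$ is neutral, (H2) shows that the restriction mapping

$$H^j(K_{[a,b]},Z)\to H^j(K_{[a,c]},Z)\oplus H^j(K_{[c,b]},Z)$$

is injective.

We now use the bisection argument familiar from proofs of homotopy invariance. Suppose $0\ne\xi\in H^j(K_{[0,1]},Z)$. By injectivity there are nested closed intervals $I_i$ of length $2^{-i}$ such that $\xi$ has nonzero restriction to every pair $(K_{I_i},Z)$. Let $t$ be the common point of these intervals. The sets $K_{I_i}$ decrease and their intersection is $K_t$. By (H3), $\xi$ has nonzero restriction to $(K_t,Z)$, a contradiction.

Thus $K_0\cup K_1$ is neutral. Since $K_0$ and $K_1$ are neutral too, (H2) shows that $K_0\cap K_1$ is neutral. This completes the induction. An arbitrary intersection of closed subsets of $D$ equals the intersection of countably many of them, so (H3) gives the first assertion. The statement on isolated points follows from (H1).

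Finally, let $\mathcal T$ be an open set of affine functions, with neutrality known on a dense subset, and let $\ell\in\mathcal T$. For large $i$ choose $\ell_i$ in this subset with $\ell+2^{-i-1}<\ell_i<\ell+2^{-i}$ on $D$. The sets $Z_{\ell_i}$ decrease to $Z_\ell$, which is therefore neutral by (H3). □

**Theorem 3.4.** *Let $D\subset\mathbb R^n$ be compact and let $f:D\to[0,\infty]$ be lower semicontinuous with $Z:=f^{-1}(0)\ne\emptyset$. Given $\sigma>0$ and $\epsilon\in(0,\infty]$, let $\mathcal A$ be the set of affine functions $\ell$ with $\|\nabla\ell\|<\sigma$ and $\ell<\epsilon$ on $D$. Assume that either*

*(a) $H^*(Z_\ell,Z)=0$ for all $\ell$ in a dense subset of $\mathcal A$, or*

*(b) $D$ and $f$ are definable, and $\chi(Z_\ell)\equiv\chi(Z)\pmod 2$ for all $\ell$ in a dense subset of $\mathcal A$.*

*Then*
$$\sigma\,\mathrm d(x,Z)\le f(x)\quad\text{for all $x\in D$ with } f(x)+\sigma\operatorname{diam}D<\epsilon .$$

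*Proof.* Suppose the estimate fails at such a point $x_1$, and take $x_0\notin Z$ from Lemma 2.2. Since $f(x_0)\le f(x_1)$, the functions

$$\ell_v(x):=f(x_0)+\langle v,x-x_0\rangle,\qquad\|v\|<\sigma,$$

belong to the open convex set $\mathcal A$. Their infimum is $f(x_0)-\sigma\|x-x_0\|$, so (2.2) gives $\bigcap_vZ_{\ell_v}=Z\cup\{x_0\}$. In case (a) this contradicts Proposition 3.3.

In case (b) we first show that the congruence holds on all of $\mathcal A$. Let $\ell\in\mathcal A$ and let $m$ be affine and positive on $D$. By (E2), $\chi(Z_{\ell+sm})$ is constant for $s$ in some interval $(0,t]$. The compact definable set

$$\{(s,x)\mid0\le s\le t,\ x\in Z_{\ell+sm}\}$$

has Euler characteristic $\chi(Z_\ell)$ by (E1) and (E2), because $\chi((0,t])=0$. By increasing $s$ it also deformation retracts onto $\{t\}\times Z_{\ell+tm}$. Hence

$$\chi(Z_{\ell+sm})=\chi(Z_\ell)\quad\text{for all small }s>0. \tag{3.4}$$

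The set $\mathcal N\subset\mathcal A$ on which the congruence fails is definable and has empty interior, so it is nowhere dense. If $\ell\in\mathcal N$, then by (3.4) the sets $k(\mathcal N-\ell)$, $k\in\mathbb N$, cover the nonempty open set of affine functions positive on $D$. This contradicts Baire's theorem. Thus $\mathcal N=\emptyset$.

Now we count in two ways, as in the proof of Schapira's inversion formula [20]. Put

$$W:=\{(x,v)\mid x\in D\setminus Z,\ \|v\|<\sigma,\ f(x)\le\ell_v(x)\}.$$

The fiber over $v$ is $Z_{\ell_v}\setminus Z$, which has even Euler characteristic. So $\chi(W)$ is even by (E2).

The fiber over $x_0$ is the whole open ball, with Euler characteristic $(-1)^n$. The fiber over any other $x\in D\setminus Z$ is

$$\{v\mid\|v\|<\sigma,\ \langle v,x-x_0\rangle\ge f(x)-f(x_0)\}.$$

By (2.2), either this set is empty or the bounding hyperplane meets the open ball. In the latter case the set is the disjoint union of two relatively open convex sets of dimensions $n$ and $n-1$. In both cases its Euler characteristic is $0$. Hence $\chi(W)=(-1)^n$, a contradiction. □

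For any multifunction $F:\mathbb R^n\rightrightarrows\mathbb R^m$ with closed graph, the function $\mathrm d(0,F(\cdot))$ is lower semicontinuous. Theorem 3.4 therefore gives a sufficient condition for metric subregularity of every such $F$, with an explicit constant.

We note a second consequence of Proposition 3.3. The question it answers arose in the study of gradient ranges [3]. The earlier results known to us require $n=2$ [16], [17] or higher smoothness [19].

**Corollary 3.5.** *Let $b\in C^1(\mathbb R^n)$ have nonempty compact support. Then $S:=\nabla b(\mathbb R^n)$ is the closure of its interior.*

*Proof.* The set $S$ is compact. We may assume $\min b<0$. For small $v$, the function $b-\langle v,\cdot\rangle$ attains its minimum over a fixed large ball at an interior point. Hence $0\in\operatorname{int}S$.

Suppose $v_0=\nabla b(x_0)$ is not in the closure of $\operatorname{int}S$. Then $v_0\neq0$. Choose an open ball $V$ with center $v_0$ and radius $\eta<\|v_0\|$ in which $V\setminus S$ is dense. With $e:=v_0/\|v_0\|$ we have $\langle v,e\rangle>0$ on $V$. Let $D$ be a compact right circular cylinder with axis direction $e$ that contains the support of $b$ in its interior. Let $Z$ be its end face in direction $e$, and let $f:=b$.

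Let $\ell$ be affine with $\nabla\ell\in V\setminus S$. A partition of unity gives a smooth vector field $w$ with $\langle\nabla b-\nabla\ell,w\rangle<0$ everywhere and $w=e$ outside a compact subset of $\operatorname{int}D$. On $D$, the function $b-\ell$ decreases along $w$ at a rate bounded away from zero. So every trajectory leaves $D$. It can do so only through $Z$, transversally, and the exit time is continuous. Thus $Z$ is a deformation retract of $Z_\ell$.

Proposition 3.3 now applies to the affine functions with gradient in $V$. Intersecting over those with $\ell(x_0)=b(x_0)$, we find that

$$Z\cup\{x\in D\mid b(x)\le b(x_0)+\langle v_0,x-x_0\rangle-\eta\|x-x_0\|\}$$

has no isolated point outside $Z$. But $x_0$ is such a point, since $\nabla b(x_0)=v_0$. □

### 3.3. Characterization by affine tolerances

We can now state the main result.

**Theorem 3.6.** *Let Assumption 1 hold with $X=\mathbb R^n$. For $\sigma>0$ consider the following statements.*

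*(a) $\sigma\bar\kappa<1$.*

*(b) For all sufficiently small $\delta>0$ and all $\sigma$-Lipschitz functions $\tau$, the set $\Omega\cap B_\delta$ is a deformation retract of $\Omega_\tau\cap B_\delta$.*

*(c) There is $\delta>0$ such that $H^*(\Omega_\ell\cap B_\delta,\Omega\cap B_\delta)=0$ for a dense subset of the affine functions $\ell$ with $\|\nabla\ell\|<\sigma$.*

*(d) There is $\delta>0$ such that $r$ is definable on $B_\delta$ and*
$$\chi(\Omega_\ell\cap B_\delta)\equiv\chi(\Omega\cap B_\delta)\pmod 2$$
*for a dense subset of the affine functions $\ell$ with $\|\nabla\ell\|<\sigma$.*

*(e) $\sigma\bar\kappa\le1$.*

*Then (a)⇒(b)⇒(c)⇒(e). If $r$ is definable near $\bar x$, then also (b)⇒(d)⇒(e).*

*Consequently, $G$ is metrically subregular at $(\bar x,0)$ if and only if (c) holds for some $\sigma>0$, and*

$$1/\bar\kappa=\sup\{\sigma>0\mid\text{(c) holds}\},$$

*where $\sup\emptyset=0$. The same is true with (b) in place of (c) and, if $r$ is definable near $\bar x$, with (d).*

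*Proof.* Assume (a). For small $\delta$ take $R:B_\delta\to\Omega\cap B_\delta$ from Proposition 3.1. The homotopy $\Phi$ stays in the convex set $B_\delta$ and fixes feasible points. By (3.3) it preserves $\Omega_\tau$, because $\max\{\tau,0\}$ is $\sigma$-Lipschitz. This proves (b).

Statement (b) implies (c) by (H1), and in the definable case it implies (d) by (E1).

If (c) or (d) holds, apply Theorem 3.4 with $D=B_\delta$, $f=r$ and $\epsilon=\infty$. It gives $\sigma\,\mathrm d(x,\Omega)\le\sigma\,\mathrm d(x,\Omega\cap B_\delta)\le r(x)$ on $B_\delta$, and (e) follows. □

*Remark 3.7.*

1. The theorem can be read in terms of penalty functions. Take $\ell(x)=\sigma(a-\langle c,x\rangle)$ with $\|c\|<1$. By additivity of $\chi$, (d) then compares the two level sets
$$\{x\in B_\delta\mid\langle c,x\rangle+r(x)/\sigma\le a\}\quad\text{and}\quad\{x\in\Omega\cap B_\delta\mid\langle c,x\rangle\le a\}.$$
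For definable data, subregularity thus means that one penalty parameter reproduces the Euler characteristics of the local level sets of all these linear objectives.

2. The deformation also tolerates errors in the data. Let $\eta>0$ with $6\eta\bar\kappa<1$, choose $\kappa>\bar\kappa$ and $\epsilon>0$ with $6(\eta+\epsilon)\kappa\le1$, and let $\delta$ be small. Let $h:B_\delta\to Y$ be $\eta$-Lipschitz with $\|h\|\le c/2$, and put $\tilde r:=\mathrm d(g+h,C)$. Then $\tilde r$ satisfies (2.1) with $\epsilon+\eta$ in place of $\epsilon$. If $\tilde r(x)\le c$, then $r(x)\le3c/2$ and
$$\tilde r(\Phi(x,t))\le(1-t)c+tc/2+3t(\epsilon+\eta)\kappa c\le c.$$
Hence $\{x\in B_\delta\mid\tilde r(x)\le c\}$ deformation retracts onto $\Omega\cap B_\delta$.

## 4. Application to finitely many equations and inequalities

In this section $h_i,p_j:\mathbb R^n\to\mathbb R$ are finitely many $C^1$ functions, and the system

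$$h_i(x)\le0,\ \ i=1,\dots,m,\qquad p_j(x)=0,\ \ j=1,\dots,l \tag{4.1}$$

has a nonempty compact solution set $\Omega$. We use the maximum norm on $Y$, so that $r=\max_{i,j}\{0,h_i,\pm p_j\}$. We fix a closed ball $D$ containing $\Omega$ in its interior and take all sets inside $D$. For $\tau\ge0$ we then have

$$\Omega_\tau=\{x\in D\mid h_i(x)\le\tau(x),\ |p_j(x)|\le\tau(x)\ \ \forall i,j\}.$$

A function on $D$ is called *$\epsilon$-small* if its values and its Lipschitz constant are less than $\epsilon$. For $\phi=r$ or $\phi=\sqrt r$ and $x\notin\Omega$, the *slope* of $\phi$ is

$$|\nabla\phi|(x):=-\min_{\|u\|\le1}\phi'(x;u).$$

The following deformation lemma is of a standard type, cf. [4].

**Lemma 4.1.** *Let $\phi=r$ or $\phi=\sqrt r$, and assume that $|\nabla\phi|$ is bounded away from zero on the infeasible points of a neighborhood of $\Omega$. Then there is $\epsilon>0$ such that, for every $\epsilon$-small $\tau\ge0$, the set $\Omega$ is a deformation retract of $\{\phi\le\tau\}$. If moreover $\tau>0$, then $\{\phi\le\tau\}$ is homeomorphic to $\{\phi\le\epsilon\}$.*

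*Proof.* Choose $\epsilon$ such that $\phi>2\epsilon$ on $\partial D$ and $|\nabla\phi|>\epsilon$ on the open set $N:=\{0<\phi<2\epsilon\}$. On $N$ the function $\phi$ is locally a finite maximum of $C^1$ functions. So $\phi'(x;u)$ is upper semicontinuous in $x$ and convex in $u$, and a partition of unity gives a smooth vector field $w$ on $N$ with $\|w\|\le1$ and $\phi'(x;w(x))<-\epsilon$.

Every maximal trajectory of $w$ has finite lifetime, and hence leaves each compact subset of $N$ in both time directions. Therefore $\phi$ takes each value $s\in(0,2\epsilon)$ exactly once on the trajectory through $x$, at a point $\gamma(x,s)$. By continuous dependence on initial values and strict monotonicity of $\phi$, the mapping $\gamma$ is continuous. It is $(1/\epsilon)$-Lipschitz in $s$, so it extends continuously to $s=0$, with values in $\Omega$.

For $\epsilon$-small $\tau\geq 0$ the function $s\mapsto s-\tau(\gamma(x,s))$ is strictly increasing. Hence the homotopy $(x,t)\mapsto\gamma(x,(1-t)\phi(x))$ preserves $\{\phi\le\tau\}$. It moves $x$ by at most $\phi(x)/\epsilon$, so it extends continuously by the identity on $\Omega$. This is the required deformation.

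If $\tau>0$, fix $0<a<\min_D\tau$. The increasing function above has a unique zero $s(x)\in(a,\epsilon)$, which is continuous in $x$ and constant along trajectories. Let $\lambda_x$ be the identity on $[0,a]$ and map $[a,s(x)]$ affinely and increasingly onto $[a,\epsilon]$. Then $x\mapsto\gamma(x,\lambda_x(\phi(x)))$, extended by the identity on $\Omega$, is a continuous bijection between the compact sets $\{\phi\le\tau\}$ and $\{\phi\le\epsilon\}$. □

The equivalence of (a) and (b) below is the counterpart of the theorem in [13].

**Theorem 4.2.** *For the $C^1$ system (4.1) with nonempty compact solution set, the following are equivalent.*

*(a) The system is metrically subregular at every point of $\Omega$.*

*(b) For some $\epsilon>0$, the sets $\Omega_\tau$ given by positive $\epsilon$-small $C^1$ functions $\tau$ are all homeomorphic.*

*(c) For some $\epsilon>0$, $\Omega$ is a deformation retract of $\Omega_\tau$ for every $\epsilon$-small $\tau$.*

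*(d) For some $\epsilon>0$, $H^*(\Omega_\ell,\Omega)=0$ for every $\epsilon$-small affine $\ell$.*

*If the functions $h_i,p_j$ are real analytic, these are also equivalent to*

*(e) For some $\epsilon>0$, $\chi(\Omega_\ell)\equiv\chi(\Omega)\pmod 2$ for every $\epsilon$-small affine $\ell$.*

*Proof.* Assume (a). By (3.3), $|\nabla r|$ is bounded away from zero on the infeasible points near each point of $\Omega$. By compactness Lemma 4.1 applies and gives (b), and also (c) on replacing $\tau$ by $\max\{\tau,0\}$.

Statement (c) implies (d) and, for analytic data, (e). Each of these implies (a) by Theorem 3.4, applied with $\sigma\le\epsilon$ so small that $\sigma\operatorname{diam}D<\epsilon/2$.

It remains to show that (b) fails if (a) fails. Let $\epsilon>0$. Close to a point where subregularity fails we find $x_1$ such that $d:=\mathrm d(x_1,\Omega)$ satisfies $r(x_1)<\epsilon\min\{1,d/8\}$ and the ball of radius $d$ around $x_1$ lies in $D$. Put

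$$\beta(x):=\max\{1-4\|x-x_1\|^2/d^2,\,0\}^2 .$$

This is a $C^1$ function with $\|\nabla\beta\|\le8/d$, and $r>0$ on its support. So $r/\beta$ attains a minimum $t\in(0,r(x_1)]$ on $\{\beta>0\}$, at some point $x_0$. The function $t\beta$ is $\epsilon$-small, and $t\beta\le r$ with equality at $x_0$.

Choose $a>0$ with $\beta>0$ on the closed ball of radius $a$ around $x_0$. For small $\mu>0$ the function

$$\tau(x):=t\beta(x)+\mu\|x-x_0\|^2\big(\|x-x_0\|^2-a^2\big)$$

is positive and $\epsilon$-small on $D$. It equals $r$ at $x_0$ and is less than $r$ for $0<\|x-x_0\|<a$. Thus $\Omega_\tau$ has an isolated point.

On the other hand, for a constant $c>0$, an isolated point of $\Omega_c$ is a strict local minimizer of $r$ on $D$ with value $c$. There are at most countably many strict local minimizers. So for some $c\in(0,\epsilon)$ the set $\Omega_c$ has no isolated point, and it is not homeomorphic to $\Omega_\tau$. □

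If the tolerances are also small to second order, a weaker property is characterized.

**Theorem 4.3.** *For the $C^1$ system (4.1) with nonempty compact solution set, let $\mathcal T_\epsilon$ be the set of nonnegative $\tau\in C^2(\mathbb R^n)$ with $\tau<\epsilon$ on $D$ and $\|\nabla^2\tau\|<\epsilon$ on $\mathbb R^n$. The following are equivalent.*

*(a) There is $c>0$ with $|\nabla r|(x)\ge c\sqrt{r(x)}$ for all infeasible $x$ near $\Omega$.*

*(b) For some $\epsilon>0$, $\Omega$ is a deformation retract of $\Omega_\tau$ for every $\tau\in\mathcal T_\epsilon$.*

*(c) For some $\epsilon>0$, $H^*(\Omega_q,\Omega)=0$ for every polynomial $q\in\mathcal T_\epsilon$ of degree at most two.*

*Proof.* For $\tau\in\mathcal T_\epsilon$, Taylor's formula and nonnegativity give $\|\nabla\tau\|^2\le2\epsilon\tau$. Hence $\sqrt\tau$ is $\sqrt\epsilon$-small. Under (a) we have $|\nabla\sqrt r|\ge c/2$, so (b) follows from Lemma 4.1 with $\phi=\sqrt r$. Statement (b) implies (c) by (H1).

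Assume (c), and choose $\sigma>0$ with $2\sigma^2<\epsilon$ and $2\sigma\operatorname{diam}D<\sqrt\epsilon$. Let $x_0\in D$ satisfy $0<4r(x_0)<\epsilon$. The polynomials in (c) form a convex set, which contains

$$q_v(x):=\big(\sqrt{r(x_0)}+\langle v,x-x_0\rangle\big)^2,\qquad\|v\|\le\sigma .$$

By Proposition 3.3, $x_0$ is not isolated in $\bigcap_v\Omega_{q_v}$. So there are points $x\ne x_0$ arbitrarily close to $x_0$ with $\sqrt{r(x)}\le\sqrt{r(x_0)}-\sigma\|x-x_0\|$. It follows that $|\nabla r|(x_0)\ge2\sigma\sqrt{r(x_0)}$. □

We close with three examples.

*Example 4.4.* In $\mathbb R^2$ consider the crescent

$$h_1(x):=\|x\|^2-4\le0,\qquad h_2(x):=1-\|x-(1,0)\|^2\le0 .$$

The Mangasarian–Fromovitz condition fails only at $(2,0)$. There the abnormal multipliers are the positive multiples of $(1,2)$, and $\nabla^2(h_1+2h_2)=-2I$. By the second order sufficient condition [12, Theorem 4.1], the system is subregular at this point too. Tightening both constraints by any amount cuts the loop around $(1,0)$. By Theorem 4.2, every small relaxation preserves the homotopy type, and all small positive $C^1$ relaxations are homeomorphic.

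*Example 4.5.* The inequality $x^2\le0$ in $\mathbb R$ satisfies Theorem 4.3(a) but is not subregular. So constant tolerances do not detect the failure of subregularity, and neither do those in $\mathcal T_\epsilon$ for small $\epsilon$. Affine tolerances do: for $\ell(x)=3\eta x-2\eta^2$ with small $\eta>0$ we get $\Omega_\ell=\{0\}\cup[\eta,2\eta]$.

The last example has an unbounded feasible set and illustrates Theorem 3.4. It lies between the necessary and the sufficient condition of [12], and it shows that cohomology of low degree is not enough.

*Example 4.6.* Let $k\ge1$ and consider

$$h(t,y):=t^3-\|y\|^2\le0,\qquad(t,y)\in\mathbb R\times\mathbb R^k .$$

At the origin the gradient vanishes and the Hessian is negative semidefinite but not definite. The system is not subregular there, because for small $t>0$ the point $(t,0)$ has residual $t^3$ and distance of order $t^{3/2}$ from the feasible set.

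In Theorem 3.4 take $D=\{|t|\le1,\ \|y\|\le1\}$ and $f=\max\{h,0\}$. For any affine $\ell$, the section of $Z_\ell\setminus Z$ at a fixed $t>0$ is the open ball $\{\|y\|^2<t^3\}$ with an open convex subset, possibly empty, removed. Its cohomology with compact supports vanishes in all degrees other than $k$. The sections at $t\le0$ are empty. Since $H^*(Z_\ell,Z)$ is the cohomology with compact supports of $Z_\ell\setminus Z$, the Leray spectral sequence of the projection to $t$ gives

$$H^j(Z_\ell,Z)=0\quad\text{for all $j<k$ and all affine $\ell$.}$$

In particular, no affine tolerance creates a new connected component.

The Euler characteristic does detect the failure. Take $\ell=7\eta^2t-6\eta^3$ with small $\eta>0$, so that $t^3-\ell=(t-\eta)(t-2\eta)(t+3\eta)$. The section is an open ball for $t\in[\eta,2\eta]$, and otherwise it is empty or a half-open spherical shell. By (E1) and (E2),

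$$\chi(Z_\ell)-\chi(Z)=(-1)^k .$$

## References

[1] D. Azé, J.-N. Corvellec, *Characterizations of error bounds for lower semicontinuous functions on metric spaces*, ESAIM Control Optim. Calc. Var., 10 (2004), pp. 409–425.

[2] H. Ben-El-Mechaiekh, W. Kryszewski, *Equilibria of set-valued maps on nonconvex domains*, Trans. Amer. Math. Soc., 349 (1997), pp. 4159–4179.

[3] J. M. Borwein, M. Fabian, I. Kortezov, P. D. Loewen, *The range of the gradient of a continuously differentiable bump*, J. Nonlinear Convex Anal., 2 (2001), pp. 1–19.

[4] J.-N. Corvellec, M. Degiovanni, M. Marzocchi, *Deformation properties for continuous functionals and critical point theory*, Topol. Methods Nonlinear Anal., 1 (1993), pp. 151–171.

[5] A. L. Dontchev, H. Gfrerer, A. Y. Kruger, J. V. Outrata, *The radius of metric subregularity*, Set-Valued Var. Anal., 28 (2020), pp. 451–473.

[6] A. L. Dontchev, A. S. Lewis, R. T. Rockafellar, *The radius of metric regularity*, Trans. Amer. Math. Soc., 355 (2003), pp. 493–517.

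[7] A. L. Dontchev, R. T. Rockafellar, *Regularity and conditioning of solution mappings in variational analysis*, Set-Valued Anal., 12 (2004), pp. 79–109.

[8] L. van den Dries, *Tame topology and o-minimal structures*, Cambridge University Press, Cambridge, 1998.

[9] S. Eilenberg, N. Steenrod, *Foundations of algebraic topology*, Princeton University Press, Princeton, 1952.

[10] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[11] J. H. G. Fu, *Curvature measures of subanalytic sets*, Amer. J. Math., 116 (1994), pp. 819–880.

[12] H. Gfrerer, *Second order conditions for metric subregularity of smooth constraint systems*, NuMa-Report 2010-06, Johannes Kepler University Linz, 2010.

[13] J. Guddat, H. Th. Jongen, J. Rückmann, *On stability and stationary points in nonlinear optimization*, J. Austral. Math. Soc. Ser. B, 28 (1986), pp. 36–56.

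[14] A. D. Ioffe, *Regular points of Lipschitz functions*, Trans. Amer. Math. Soc., 251 (1979), pp. 61–69.

[15] M. Kashiwara, P. Schapira, *Sheaves on manifolds*, Springer, Berlin, 1990.

[16] J. Kolář, J. Kristensen, *Gradient ranges of bumps on the plane*, Proc. Amer. Math. Soc., 133 (2005), pp. 1699–1706.

[17] M. V. Korobkov, *Properties of the $C^1$-smooth functions with nowhere dense gradient range*, Siberian Math. J., 48 (2007), pp. 1019–1028.

[18] A. Y. Kruger, *Error bounds and metric subregularity*, Optimization, 64 (2015), pp. 49–79.

[19] L. Rifford, *Range of the gradient of a smooth bump function in finite dimensions*, Proc. Amer. Math. Soc., 131 (2003), pp. 3063–3066.

[20] P. Schapira, *Tomography of constructible functions*, in Applied Algebra, Algebraic Algorithms and Error-Correcting Codes, Lecture Notes in Comput. Sci. 948, Springer, Berlin, 1995, pp. 427–435.
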